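# Adaptivity without Validation in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether one batch reinforcement learning procedure can converge, on every problem, as fast as the best member of an arbitrary countable list of algorithms. For the error of the action-value function we prove that it can, assuming only that the data distribution dominates the distribution of the next states. In this generality no rule that validates the algorithms' outputs can guarantee a polynomial rate. Our procedure tests claims about their learning curves instead. We then determine exactly which rates can be matched for two other losses. For the Bellman error, all rates can be matched under concentrability, and only one without it. For the regret of a policy, complete trajectories allow all rates up to an explicit threshold and one more, while independent transitions allow none.

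**Key words** Reinforcement learning, model selection, adaptivity, offline learning, Bellman error, learning curves, lower bounds

## 1 Introduction

A user of reinforcement learning has to choose an algorithm, a function space and a level of regularization, and the right choice depends on the unknown environment. In supervised learning a hold-out sample settles such choices. In batch reinforcement learning it does not, because neither the Bellman error of a function nor the value of a policy can be read off the data.

Farahmand and Szepesvári (2011) proposed *adaptivity* as the goal of parameter tuning: on each problem, the tuned method should asymptotically keep pace with the best parameter setting. They proved this for the Bellman error, assuming that the base algorithm reports a tight high-probability bound on its own error. Such bounds generally do not exist, even in regression (Low 1997). They also asked how to tune for the performance of the policy, and how to decide adaptively whether a learned model should be trusted.

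Later work has sought finite-sample guarantees. The tournament of Xie and Jiang (2021) needs a strong form of concentrability, and the method of Lee et al. (2022b) needs a Bellman-complete class. Liu et al. (2025) and van der Laan et al. (2026) give tournaments for policy evaluation under other quantitative conditions. Minimax lower bounds show that some such condition is needed for a guarantee that is uniform over problems (Duan et al. 2021; Foster et al. 2022; Lee et al. 2022a; Liu et al. 2023; Jia et al. 2024).

These lower bounds choose a new problem for each sample size. They leave open the original question, in which the problem is fixed and the sample grows. The goal of this paper is to answer that question for arbitrary base algorithms.

### 1.1 Results

For $0<b\le a\le1$, say that a procedure *honours* the interval $[b,a]$ if its risk is at most $n^{-b+o(1)}$ on every problem where some listed algorithm has risk $O(n^{-a})$. The table shows exactly which sets of intervals can be honoured simultaneously, whatever the list.

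| Loss | Data and assumption | Achievable sets of intervals |
|---|---|---|
| Value error | transitions, absolute continuity | all |
| Bellman error | transitions, concentrability | all |
| Bellman error | transitions, no assumption | those with a common point |
| Regret | trajectories, uniform actions | those whose members with $b>\theta$ have a common point |
| Regret | transitions, even with uniform coverage | only the empty set |

Here $\theta=\log(1/\gamma)/\log\kappa$, where $\gamma$ is the discount factor and $\kappa$ is the number of actions. The fourth row assumes $\gamma^2\kappa\ge1$, which holds whenever $\gamma\ge0.71$.

The first row is the main result (Theorem 2). It needs no completeness, no concentrability coefficient and no error bounds from the algorithms. No hold-out rule or tournament can achieve it (Proposition 1). Thus algorithms can be tuned even when their outputs cannot be validated.

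Sections 2 and 3 give the background and the problem. Section 4 describes the procedure, Section 5 analyzes it, and Section 6 treats policies. The lower bounds are proved in the Appendix.

## 2 Background

### 2.1 Background on Markov Decision Processes

We consider MDPs with state space $\mathcal X=[0,1)$, actions $\mathcal A=\{0,\dots,\kappa-1\}$ with $\kappa\ge2$, rewards in $[0,1]$, and discount factor $0<\gamma<1$. Only measurability is assumed, so every standard Borel state space is covered by embedding it in $\mathcal X$.

Put $B=1/(1-\gamma)$. All action-value functions take values in $[0,B]$, and $V_Q(y)=\max_aQ(y,a)$. If $(R,Y)$ denotes the reward and next state that follow $(x,a)$, the Bellman optimality operator is
$$(T^*Q)(x,a)=\mathbb E[R+\gamma V_Q(Y)\mid x,a].$$
Its fixed point is $Q^*$. Policies are deterministic and stationary. Given a known initial distribution $\rho$, we write $V_\rho^\pi$ for the expected discounted return of $\pi$ and $V^*_\rho$ for the optimal return.

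### 2.2 Offline Data and Losses

The dataset $\mathcal D_n$ consists of $n$ independent, identically distributed observations. Except in Theorem 4, an observation is a transition $Z=(X,A,R,Y)$, where $(X,A)$ has an unknown law $\nu$. A *problem* is an MDP together with $\rho$ and the law of the data. Let
$$\Delta_Z(Q,Q')=(Q-Q')^2(X,A)+(V_Q-V_{Q'})^2(Y),\qquad d(Q,Q')^2=\mathbb E\,\Delta_Z(Q,Q').$$
The pseudometric $d$ compares two functions at both ends of a transition. The three losses are the *value error*, the *Bellman error* and the *regret*:
$$\mathrm{VE}(Q)=d(Q,Q^*)^2,\qquad \mathrm{BE}(Q)=\|Q-T^*Q\|_\nu^2,\qquad V^*_\rho-V_\rho^\pi .$$
Since $Q-T^*Q=(Q-Q^*)-\gamma\,\mathbb E[(V_Q-V_{Q^*})(Y)\mid X,A]$, we always have
$$\mathrm{BE}(Q)\le2\,\mathrm{VE}(Q).\tag{1}$$

A sequence is *negligible* if it is $O(n^{-p})$ for every $p$. Constants in $O(\cdot)$ may depend on the problem and on the list of algorithms.

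## 3 Problem Definition

We are given algorithms $\mathsf A_1,\mathsf A_2,\dots$, each a measurable and possibly randomized map from datasets to action-value functions or policies. For a fixed loss, the *risk* $\mathcal R_k(n)$ is the expected loss of $\mathsf A_k(\mathcal D_n)$. A *procedure* is another algorithm. It may depend on the list and need not return one of the listed algorithms' outputs.

**Definition 1** Fix a loss and a class of problems, and let $0<b\le a\le1$. A procedure *honours* $[b,a]$ if, on every problem where $\mathcal R_k(n)=O(n^{-a})$ for some $k$, its risk is $O(n^{-b+\varepsilon})$ for every $\varepsilon>0$. It is *fully adaptive* if it honours every such interval. A set of intervals is *achievable* if, for every list, some procedure honours all its members.

*Remark 1* Parameters that should change with $n$ are handled by listing schedules. Suppose, as in the analysis of Farahmand and Szepesvári, that the $k$th of some nested function spaces gives risk at most $\alpha_k+c\,\beta(k,n)$. Here $c>0$ and the nonincreasing sequence $\alpha_k\ge0$ are unknown, while $\beta(k,n)\ge0$ is known and increases to infinity with $k$. For each rational $a$ and integer $C$, list the algorithm that uses the largest $k$ with $\beta(k,n)\le Cn^{-a}$, or $k=1$ if there is none. If the oracle bound $\min_k[\alpha_k+c\beta(k,n)]$ is $O(n^{-a})$, then so is the risk of one of these algorithms.

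## 4 Algorithm

An inaccurate regression prevents us from bounding the Bellman error from above. It does not prevent a bound from below. Let $\delta_Q=Q(X,A)-R-\gamma V_Q(Y)$. For every bounded function $g$,
$$\mathbb E\big[2g(X,A)\delta_Q-g(X,A)^2\big]=\mathrm{BE}(Q)-\|g-(Q-T^*Q)\|_\nu^2 .\tag{2}$$
This identity underlies the loss of Antos et al. (2008). It exposes any fixed violation of a proposed error bound, given enough data. The amount needed is unknown, so we cannot rely on (2) to judge a function trained on a sample as large as ours. A false statement about an entire learning curve, however, already fails at some fixed training size.

**Definition 2** A claim about the problem is *refutable* if it is equivalent to
$$\mathbb E\,\phi_t\le0\quad\text{for all }t\ge1,$$
where each $\phi_t$ is a known bounded, possibly randomized, function of a finite number $s_t$ of observations.

Fix integers $L=L_n\to\infty$ with $L\le n/2$. The routine TEST rescales each $\phi_t$ by a positive constant so that $|\phi_t|\le1$. For every $t\le L$ with $s_t\le\sqrt n$, it averages $\phi_t$ over $\lfloor\sqrt n\rfloor$ disjoint groups of observations. It rejects the claim if some average exceeds $n^{-1/8}$.

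Next, fix a countable set of *rates*, meaning positive nonincreasing sequences that tend to zero. It should contain $Cm^{-a}$ for all integers $C\ge1$ and rationals $a\in(0,1]$. Let $Q_{k,m}$ and $Q'_{k,m'}$ be outputs of $\mathsf A_k$ on independent samples of sizes $m$ and $m'$. For a rate $r$, the claim $H(k,r)$ is
$$\mathbb E\,\mathrm{BE}(Q_{k,m})\le2r(m)\quad\text{and}\quad\mathbb E\,d(Q_{k,m},Q'_{k,m'})^2\le4r(m)\qquad\text{for all }m\le m'.\tag{3}$$
The second inequality says that the outputs converge at rate $r$. The first says that their limit solves the Bellman equation. Enumerate these claims as $H_j=H(k_j,r_j)$, $j\ge1$.

At any sample size, some false claims may still pass the test and promise a very small error. We therefore admit a claim only if it is compatible with all admitted claims that precede it.

**Algorithm 1** CURVETUNE$(\{\mathsf A_k\},\mathcal D_n,L)$

1. Take $L$ disjoint blocks of size $m=\lfloor n/(2L)\rfloor$ from the first $\lfloor n/2\rfloor$ observations. Let $\hat d$ be the empirical version of $d$ on the last $\lceil n/2\rceil$ observations. Set $\mathcal K=\emptyset$.
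2. For $j=1,\dots,L$:
   - Skip $j$ if TEST rejects $H_j$.
   - Run $\mathsf A_{k_j}$ on each block, and set $\tau_j=(32\,r_j(m)+L/n)^{1/2}$.
   - Let $\bar Q_j$ be one of these $L$ outputs that is within $\hat d$-distance $2\tau_j$ of more than half of them. Skip $j$ if there is none.
   - Add $j$ to $\mathcal K$ if $\hat d(\bar Q_i,\bar Q_j)\le3(\tau_i+\tau_j)$ for all $i\in\mathcal K$.
3. Return $\hat Q=\bar Q_{\hat\jmath}$, where $\hat\jmath$ minimizes $\tau_j$ over $\mathcal K$. Return $0$ if $\mathcal K$ is empty.

*Remark 2* The components have classical sources. Deciding an enumerated list of hypotheses in the limit goes back to Gold (1967), Cover (1973) and Dembo and Peres (1994), and one-sided inference to Donoho (1988). The choice of $\bar Q_j$ is the median device of Nemirovski and Yudin (1983). The compatibility check is that of Lepski (1990), with claims ordered by index instead of by radius. Yang (2007) and Nie et al. (2022) also compare algorithms by training them on subsamples, but they rely on estimates of the loss itself.

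## 5 Theoretical Analysis

We begin with a general fact that will be used for all three losses.

**Theorem 1 (Refutation)** *Let $H_1,H_2,\dots$ be refutable claims, and fix a problem.*

*(A) For each fixed $j$, TEST decides $H_1,\dots,H_j$ correctly, except with negligible probability.*

*(B) Attach an algorithm $\mathsf A_{k_j}$ to each claim. Consider the procedure that runs the algorithm of the first unrejected claim among $H_1,\dots,H_L$, or $\mathsf A_1$ if there is none. If $H_j$ is the first true claim, then for any bounded nonnegative loss its risk is at most $\mathcal R_{k_j}(n)$ plus a negligible term.*

*Proof* By Hoeffding's inequality, each average deviates from its mean by $n^{-1/8}$ or more with probability at most $2\exp(-\lfloor\sqrt n\rfloor n^{-1/4}/2)$. A union bound over $t\le L$ shows that a true claim is rejected with negligible probability. A false claim has $\mathbb E\phi_t>0$ for some fixed $t$. For large $n$ this statistic is examined and its mean exceeds $2n^{-1/8}$, so the claim survives with negligible probability. This proves (A). On the event in (A), the procedure in (B) runs $\mathsf A_{k_j}$. □

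### 5.1 Proof of the Main Result

**Assumption 1** *For every action $a$, the law of $(Y,a)$ is absolutely continuous with respect to $\nu$.*

*Remark 3* No density has to be bounded. The assumption holds, for example, when $\nu$ is stationary for a behavior policy that gives every action positive probability. If those probabilities are bounded below, then $d$ is equivalent to the $L^2(\nu)$ distance. Without Assumption 1 the law of the data need not determine $Q^*$, and it can be impossible to choose even between two constant algorithms.

For the Bellman error we will also use a stronger condition, of the type introduced by Munos (2007). Let $P^\pi$ be the state-action transition kernel of $\pi$. Let $c(t)$ be the smallest constant with $\nu P^{\pi_1}\cdots P^{\pi_t}\le c(t)\nu$ for all policies $\pi_1,\dots,\pi_t$. The problem is *concentrable* if $\sum_{t\ge0}\gamma^t\sqrt{c(t)}<\infty$. This implies Assumption 1.

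**Theorem 2 (Adaptivity without Validation)** *Let Assumption 1 hold. Suppose that some listed algorithm $\mathsf A_k$ and some rate $r$ in the chosen set satisfy $\mathbb E\,\mathrm{VE}(Q_{k,m})\le r(m)$ for all $m$. Then the output of CURVETUNE satisfies*
$$\mathrm{VE}(\hat Q)\le5200\left[r\Big(\Big\lfloor\frac n{2L}\Big\rfloor\Big)+\frac Ln\right],$$
*except with probability $3L^2e^{-L/(40B^2)}$ plus a negligible term.*

The proof uses two lemmas.

**Lemma 1** *Under Assumption 1, for every $\varepsilon>0$ there is $\eta>0$ such that $\mathrm{BE}(Q)\le\eta$ implies $\mathrm{VE}(Q)\le\varepsilon$. On a concentrable problem there is $C<\infty$ such that $\mathrm{VE}(Q)\le C\,\mathrm{BE}(Q)$ for all $Q$.*

*Proof* Define $(Kf)(x,a)=\mathbb E[\max_{a'}f(Y,a')\mid x,a]$. This operator is monotone and sublinear. With $e=|Q-T^*Q|\le B$, we have $|Q-Q^*|\le e+\gamma K|Q-Q^*|$. Hence, for every $h$,
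$$|Q-Q^*|\le\sum_{t<h}\gamma^tK^te+\gamma^hB.\tag{4}$$
Also,
$$\mathrm{VE}(Q)\le\int(Q-Q^*)^2d\nu+\int K\big[(Q-Q^*)^2\big]d\nu.\tag{5}$$
If $f_s\ge0$ are uniformly bounded and $\int f_s\,d\nu\to0$, then Assumption 1 gives
$$\int Kf_s\,d\nu\le\sum_a\mathbb Ef_s(Y,a)\to0.$$
Now let $\mathrm{BE}(Q_s)\to0$. Applying the last implication repeatedly in (4) gives $\limsup_s\int|Q_s-Q^*|\,d\nu\le\gamma^hB$ for every $h$. One more application, in (5), gives $\mathrm{VE}(Q_s)\to0$. This proves the first statement.

For the second, $K^te=P^{\pi_1}\cdots P^{\pi_t}e$ for policies that attain the successive maxima. By Jensen's inequality, $\|K^te\|_\nu\le\sqrt{c(t)}\,\|e\|_\nu$. Then (4) and (5) give the result with $C=(1+c(1))\big(\sum_t\gamma^t\sqrt{c(t)}\big)^2$. □

The first statement of Lemma 1 carries no rate. The next lemma shows that none is needed.

**Lemma 2** *The claim $H(k,r)$ is refutable. It is true if $\mathbb E\,\mathrm{VE}(Q_{k,m})\le r(m)$ for all $m$. Conversely, under Assumption 1 it implies $\mathbb E\,\mathrm{VE}(Q_{k,m})\le4r(m)$ for all $m$.*

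*Proof* The second inequality in (3) says that $\Delta_Z(Q_{k,m},Q'_{k,m'})-4r(m)$ has nonpositive mean. This is a bounded function of $m+m'+1$ observations.

For the first inequality, compute $Q=Q_{k,m}$ from $m$ observations. From $t$ further observations, compute the histogram regression estimate $g_t$ of $\delta_Q$ on $(X,A)$, with $\lceil\sqrt t\rceil$ equal cells per action and value $0$ in empty cells. On one more observation, evaluate
$$2g_t(X,A)\delta_Q-g_t(X,A)^2-2r(m).$$
By (2), the mean of this bounded statistic is
$$\mathbb E\,\mathrm{BE}(Q)-2r(m)-\mathbb E\|g_t-(Q-T^*Q)\|_\nu^2.$$
The expected squared error of this histogram estimate tends to zero for every distribution with bounded responses (Györfi et al. 2002, Theorem 4.2). Conditioning on $Q$ and using dominated convergence, the last term tends to zero as $t\to\infty$. So all these means are nonpositive exactly when $\mathbb E\,\mathrm{BE}(Q)\le2r(m)$. There are countably many statistics in total, which proves refutability.

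The second statement follows from (1), the triangle inequality and $r(m')\le r(m)$.

Finally, assume (3). With $\varepsilon$ and $\eta$ as in Lemma 1, Markov's inequality gives
$$\mathbb E\,\mathrm{VE}(Q'_{k,m'})\le\varepsilon+4B^2r(m')/\eta.$$
Hence $\mathbb E\,\mathrm{VE}(Q'_{k,m'})\to0$ as $m'\to\infty$. By Minkowski's inequality,
$$\sqrt{\mathbb E\,\mathrm{VE}(Q_{k,m})}\le2\sqrt{r(m)}+\sqrt{\mathbb E\,\mathrm{VE}(Q'_{k,m'})}.$$
Letting $m'\to\infty$ completes the proof. □

*Proof of Theorem 2* Let $j$ be the index of $H(k,r)$. This claim is true by Lemma 2. Take $n$ large enough that $j\le L$. For the analysis, regard all $L^2$ block outputs as computed, whether or not their claims are skipped. Consider three events.

1. TEST decides $H_1,\dots,H_j$ correctly.
2. For each true $H_i$ with $i\le j$, more than half of its $L$ outputs have value error at most $16\,r_i(m)$.
3. Each of the $L^2$ outputs $Q$ satisfies $\big|\hat d(Q,Q^*)^2-\mathrm{VE}(Q)\big|\le\frac12\big(\mathrm{VE}(Q)+L/n\big)$.

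The first fails with negligible probability by Theorem 1.

For the second, Lemma 2 and Markov's inequality show that each output exceeds the bound with probability at most $1/4$. The blocks are independent, so by Hoeffding's inequality the event fails with probability at most $Le^{-L/8}$.

For the third, condition on $Q$. Then $\hat d(Q,Q^*)^2$ is an average of at least $n/2$ independent variables in $[0,2B^2]$, with mean $\mathrm{VE}(Q)$ and variance at most $2B^2\mathrm{VE}(Q)$. By Bernstein's inequality, the event fails with probability at most $2L^2e^{-L/(40B^2)}$.

Suppose all three events hold, and let $H_i$ be true with $i\le j$. More than half of its outputs are within $\hat d$-distance $\tau_i$ of $Q^*$. Any one of them qualifies as $\bar Q_i$, so $i$ is not skipped. Two majorities intersect, so whichever output is chosen satisfies
$$\hat d(\bar Q_i,Q^*)\le3\tau_i.\tag{6}$$
All false claims before $j$ are skipped, and by (6) the true ones are compatible with $H_j$. Therefore $j\in\mathcal K$.

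The selected claim $H_{\hat\jmath}$ may be false. However, any two members of $\mathcal K$ pass the compatibility check, and $\tau_{\hat\jmath}\le\tau_j$. Thus
$$\hat d(\hat Q,Q^*)\le3(\tau_{\hat\jmath}+\tau_j)+3\tau_j\le9\tau_j.$$
Since $\hat Q$ is one of the $L^2$ outputs, the third event gives
$$\mathrm{VE}(\hat Q)\le162\,\tau_j^2+L/n=5184\,r(m)+163\,L/n.\qquad\square$$

### 5.2 Adaptivity

**Corollary 1** *With $L=\lceil\log^2n\rceil$ for large $n$, CURVETUNE is fully adaptive for the value error on the problems that satisfy Assumption 1. It is fully adaptive for the Bellman error on the concentrable problems.*

*Proof* Let $a\le1$ be rational. Losses are bounded, so a value-error risk of order $m^{-a}$ is at most $Cm^{-a}$ for all $m$ and some integer $C$. The exceptional probability in Theorem 2 is now negligible, so the procedure has risk $O((n/\log^2n)^{-a})$. For irrational $a$, approximate from below. On concentrable problems, (1) and Lemma 1 show that the two losses agree up to constant factors. □

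*Remark 4* If a bound with probability tending to one suffices, $L$ may grow arbitrarily slowly. Then $\mathrm{VE}(\hat Q)=O(Ln^{-a})$ for rational $a$. This is the same slack as in the adaptivity result of Farahmand and Szepesvári. Moreover, the list may contain every algorithm that has a finite description. A single procedure then matches the exponent of each of them, up to the rate $1/n$, on every problem satisfying Assumption 1.

It is essential that CURVETUNE runs the algorithms at many sample sizes. Call a procedure a *validator* if it sees only a dataset of size $n$ and the outputs of the algorithms for that $n$. Hold-out rules and tournaments are validators.

**Proposition 1** *For every validator there are a problem satisfying Assumption 1 and two algorithms, one of which always returns $Q^*$, such that the validator's value-error risk exceeds a positive multiple of $1/\log^2n$ for infinitely many $n$.*

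The proof is in Appendix B. We next consider the Bellman error with no coverage condition.

**Theorem 3** *For the Bellman error on the class of all problems, a set of intervals is achievable if and only if its members have a common point. The condition remains necessary for lists of two algorithms and for problems satisfying Assumption 1.*

*Proof* Let $a_0$ be a common point. For integers $k$ and $C$, consider the claim that $\mathbb E\,\mathrm{BE}(Q_{k,m})\le Cm^{-a_0}$ for all $m$. It is refutable by the argument in Lemma 2, which did not use Assumption 1. If some risk is $O(n^{-a})$ with $a\ge a_0$, then one of these claims is true. Theorem 1(B) gives risk $O(n^{-a_0})$, so every interval containing $a_0$ is honoured. Necessity is proved in Appendix B. □

In particular, no procedure can always match both the rate $n^{-1/4}$ and the rate $n^{-1/2}$. The assumption of self-reported error bounds can therefore be replaced by concentrability, but it cannot simply be dropped.

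## 6 Discussion

The final aim of tuning is a good policy. One route goes through the Bellman error. Suppose the problem is concentrable and $\rho\otimes\delta_a\le C\nu$ for every action $a$. The standard performance-difference argument bounds the regret of the policy greedy for $Q$ by
$$2\sum_t\gamma^t\sqrt{C\,c(t)}\;\|Q-Q^*\|_\nu.$$
So CURVETUNE attains the regret exponent implied by the Bellman error of any listed algorithm. We now ask whether the regret itself can be matched.

First let each observation be an infinite trajectory $(X_t,A_t,R_t)_{t\ge0}$, with $X_0\sim\rho$ and uniformly random actions.

**Theorem 4** *Let $\gamma^2\kappa\ge1$ and $\theta=\log(1/\gamma)/\log\kappa$. For the regret with trajectory data, on the class of all MDPs, a set of intervals is achievable if and only if its members $[b,a]$ with $b>\theta$ have a common point. The condition remains necessary for lists of two algorithms.*

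*Proof* Necessity is proved in Appendix C. For sufficiency, let $a_0$ be a common point, or let $a_0=1$ if no member has $b>\theta$. We use the truncated importance sampling return (Precup et al. 2000),
$$G_h(\pi)=\sum_{t<h}\gamma^t\kappa^{t+1}R_t\,\mathbf 1\{A_s=\pi(X_s)\text{ for all }s\le t\},$$
which satisfies $0\le V_\rho^\pi-\mathbb EG_h(\pi)\le B\gamma^h$.

Let $\Pi$ be the countable set of policies that are constant on the cells of some dyadic grid. Given $h$, some $\pi\in\Pi$ agrees with an optimal policy at $X_0,\dots,X_{h-1}$ with probability arbitrarily close to one. Since $G_h$ is bounded, it follows that $\sup_{\pi\in\Pi}V_\rho^\pi=V_\rho^*$. Thus $\mathcal R_k(m)\le Cm^{-a_0}$ holds for all $m$ exactly when
$$\mathbb E\big[G_h(\pi)-G_h(\mathsf A_k(\mathcal D_m))\big]\le Cm^{-a_0}+B\gamma^h\qquad\text{for all }m,\ h\text{ and }\pi\in\Pi,$$
where $G_h$ is evaluated on a fresh trajectory. These claims are refutable.

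Apply the procedure of Theorem 1(B) to the first half of the data, obtaining $\pi_0$. Run $\mathsf A_1,\dots,\mathsf A_n$ on the same half, obtaining $\pi_1,\dots,\pi_n$. Estimate the value of each policy by averaging $G_h$ over the second half, with $h=\lceil\log_\kappa n\rceil$. The bias is at most $Bn^{-\theta}$. Since $\gamma\sqrt\kappa\ge1$ and $\kappa^{h-1}\le n$,
$$G_h\le h\kappa\,n^{1-\theta},\qquad(\mathbb EG_h^2)^{1/2}\le\sum_{t<h}\gamma^t\kappa^{(t+1)/2}\le h\sqrt\kappa\,n^{1/2-\theta}.$$
By Bernstein's inequality, all $n+1$ estimates are accurate to $\zeta=n^{-\theta}\log^3n$, except with negligible probability.

Return the policy with the largest estimate if that estimate exceeds the one for $\pi_0$ by more than $2\zeta$. Otherwise return $\pi_0$. When the estimates are accurate, the result is at least as good as $\pi_0$, so every interval containing $a_0$ is honoured. The result is also within $4\zeta$ of the best of $\pi_1,\dots,\pi_n$, so every interval with $b\le\theta$ is honoured. □

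*Remark 5* An exponent of the same form as $\theta$ appears in the minimax analysis of policy evaluation by Hu and Wager (2023). Theorem 4 shows that fixing the problem adds exactly one rate to what such evaluation already provides.

With independent transitions the answer is entirely negative, even for two simple algorithms. Let $\mathsf A_1$ return the baseline policy $\pi\equiv0$. Let $\mathsf A_2$ fit the empirical MDP on the dyadic grid with $2^{\lfloor\frac12\log_2n\rfloor}$ cells and return an optimal policy of that model.

**Theorem 5** *Consider the problems in which $\rho$ and $\nu$ are uniform and all transition densities lie in $[1/2,3/2]$. For every procedure and every sequence $e_n\to0$, there is such a problem on which $\mathsf A_1$ or $\mathsf A_2$ has negligible expected regret, while the procedure has expected regret at least $e_n$ for infinitely many $n$. Hence no interval is achievable.*

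The proof is in Appendix D. It answers the question of whether one can decide adaptively when to trust a learned model. From independent transitions one cannot, even when the only alternative is a fixed policy.

## 7 Conclusion

We have determined which polynomial rates, up to $1/n$, can be matched by tuning arbitrary batch reinforcement learning algorithms. The value error is fully tunable for two reasons: the Bellman equation makes a wrong limit refutable, and distances between candidates can be measured. Refutability alone gives one rate. The regret from independent transitions gives none. This supports the use of value functions for tuning even when the final objective is a policy.

The results are asymptotic. The bound of Theorem 2 takes effect once the false claims that precede the relevant one have been refuted, and the time this takes depends on the problem. This dependence is unavoidable under Assumption 1, since two problems with very different values may differ only at a state of arbitrarily small $\nu$-mass. We have not optimized constants or logarithmic factors. Bounding the waiting time under quantitative coverage conditions, and treating interactive data collection, remain open.

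## Appendix

The lower bounds build one problem in infinitely many stages, as in the slow-rate arguments of Devroye (1982). Hiding structure in states that are never seen twice is a device also used by Duan et al. (2021) and Foster et al. (2022). Throughout, $w_i=1/(i(i+1))$ for $i\ge1$.

### A A Diagonal Argument

If a family of closed bounded intervals has no common point, two of its members are disjoint. For necessity in Theorems 3 and 4 we may therefore fix
$$0\le\theta<b\le a<c<b'\le a'\le1,$$
with $\theta=0$ in Theorem 3, and show that $[b,a]$ and $[b',a']$ cannot both be honoured.

**Lemma 3** *For each $S\subseteq\{1,2,\dots\}$ let $M_S$ be a problem, possibly depending on random signs, and let $\mathbb P_S$ include the average over these signs. Let $\ell$ be the loss, $n_i\to\infty$ sample sizes, $F_i$ sets of outputs, $\lambda_i=n_i^{-c+o(1)}$ and $\Lambda_i=n_i^{-\theta+o(1)}$. Assume the following, with $o(1)$ terms uniform in $S$ as $i\to\infty$.*

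*(i) Changing $S$ within $\{i,i+1,\dots\}$ changes the law of $\mathcal D_{n_i}$ by $o(1)$ in total variation.*

*(ii) For any output $f$ computed from $\mathcal D_{n_i}$, outside an event of probability $o(1)$: if $i\notin S$ and $f\notin F_i$, then $\ell(f)\ge\lambda_i$; and if $i\in S$ and $f\in F_i$, then $\ell(f)\ge\Lambda_i$.*

*(iii) For all values of the signs, a "cautious" algorithm has risk $O(n^{-a})$ for every $S$, and a "bold" algorithm has risk $O(1/n)$ for every finite $S$.*

*Then no procedure honours both $[b,a]$ and $[b',a']$ for these two algorithms.*

*Proof* Suppose one does, and let $f_i$ be its output on $\mathcal D_{n_i}$. Let $S$ be finite. Since $b'>c$, Markov's inequality shows that the probability of $\ell(f_i)\ge\lambda_i$ tends to zero for each value of the signs. By dominated convergence the same holds under $\mathbb P_S$. By (ii), $\mathbb P_S(f_i\in F_i)\to1$.

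We can therefore choose $i_1<i_2<\cdots$ successively so that
$$\mathbb P_{\{i_1,\dots,i_{t-1}\}}(f_{i_t}\in F_{i_t})\ge1-1/t.$$
For $S=\{i_1,i_2,\dots\}$, conditions (i) and (ii) give $\mathbb P_S(\ell(f_{i_t})\ge\Lambda_{i_t})\to1$. But the procedure honours $[b,a]$ and $b>\theta$. Markov's inequality and dominated convergence then show that this probability tends to zero, a contradiction. □

### B Proofs of Theorem 3 (Necessity) and Proposition 1

*The problems.* All actions have the same effect and are sampled uniformly. There is an absorbing state $y_0$ with reward $0$ and sampling mass $1/4$. Put $v_i^*=\mathbf 1\{i\notin S\}$. Block $i$ consists of:

- an absorbing state $y_i$ with reward $(1-\gamma)v_i^*$ and mass $2^{-i-2}$;
- $8^i$ states $x_{i,s}$, which share the mass $w_i/2$ equally.

Each $x_{i,s}$ carries an independent uniform sign $\xi_{i,s}$. It yields a reward $R\in\{0,1\}$ and leads to $y_i$ if $J=1$, or to $y_0$ if $J=0$. The pair $(R,J)$ has probability
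$$\tfrac14\Big(1+\beta_i\xi_{i,s}\big[(2J-1)-\gamma v_i^*(2R-1)\big]\Big),\qquad\beta_i=\begin{cases}\frac12\,2^{-ci/2},&i\notin S,\\[2pt]\frac12,&i\in S.\end{cases}$$
All these states have positive mass, so Assumption 1 holds. Writing $v_i(Q)=V_Q(y_i)-V_Q(y_0)$, we have
$$T^*Q(x_{i,s},\cdot)=\tfrac12+\tfrac\gamma2\big(V_Q(y_i)+V_Q(y_0)\big)+\xi_{i,s}u_i,\qquad u_i=\tfrac{\gamma\beta_i}2\big(v_i(Q)-v_i^*\big).\tag{7}$$
We check the conditions of Lemma 3 with $n_i=\lceil2^i/i\rceil$ and $F_i=\{Q:v_i(Q)\ge1/2\}$.

*Condition (i).* Consider the $n_i$ sampled source states, whose law does not depend on $S$. The probability that they include some $y_j$ with $j\ge i$ is at most $n_i2^{-i}=o(1)$. The probability that they include some $x_{j,s}$ with $j\ge i$ twice is at most $n_i^2\sum_{j\ge i}8^{-j}=o(1)$. If neither happens, averaging over the signs makes all pairs $(R,J)$ from blocks $j\ge i$ independent and uniform, whatever $S$ is.

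*Condition (ii).* Condition on the data and the output $Q$. At least half of the signs in block $i$ belong to unsampled states, and these signs remain independent and uniform. At each such state, (7) shows that the squared residual, averaged over actions, is at least $u_i^2$ for one of the two signs. By Hoeffding's inequality, with probability $1-o(1)$ this bound holds at an eighth or more of the states $x_{i,s}$. Then $\mathrm{BE}(Q)\ge w_iu_i^2/16$.

In both cases of (ii) we have $|v_i(Q)-v_i^*|\ge1/2$. So we may take
$$\Lambda_i=\gamma^2w_i/1024,\qquad\lambda_i=2^{-ci}\Lambda_i.$$

*Condition (iii).* If $y_i$ occurs as a source state, its reward reveals $v_i^*$, and both algorithms set $v_i=v_i^*$. Otherwise the cautious algorithm sets $v_i=0$ and the bold one sets $v_i=1$. Both return
$$Q(y_0,\cdot)=0,\qquad Q(y_i,\cdot)=v_i,\qquad Q(x_{i,s},\cdot)=\tfrac12+\tfrac\gamma2v_i.$$
Block $i$ has zero residual when $v_i=v_i^*$. The bold algorithm errs only for $i\in S$ with $y_i$ unsampled, so its risk is exponentially small when $S$ is finite. The cautious algorithm errs only for $i\notin S$, and such a block contributes at most $2^{-ci}$ to the loss. Using $e^{-z}\le z^{-a}$, its risk is at most
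$$\sum_i2^{-ci}e^{-n2^{-i-2}}\le(4/n)^a\sum_i2^{-(c-a)i}=O(n^{-a}).$$
Lemma 3 completes the proof of Theorem 3. □

*Proof of Proposition 1* Use the same problems with all $\beta_i=0$. Then $d$ does not depend on $S$. Let $Q^S$ be the optimal action-value function of $M_S$. One algorithm always returns $Q^S$. The other returns $Q^{S\triangle\{i\}}$ at sample size $n_i$ for $i\ge2$, and $Q^S$ at all other sizes. Draw $S$ by fair coin flips, and draw the order of the two algorithms uniformly, once and for all.

Replacing $S$ by $S\triangle\{i\}$ and reversing the order preserves this prior. It also leaves the ordered pair of outputs at $n_i$ unchanged. By (i), it changes the law of the data by $o(1)$. Since
$$d(Q^S,Q^{S\triangle\{i\}})^2\ge\mathbb P(Y=y_i)\ge w_i/4,$$
every function has value error at least $w_i/16$ in one of these two problems. So the validator incurs at least this error with probability at least $1/2-o(1)$, averaged over the prior. By the reverse Fatou lemma, for some fixed $S$ and order this probability exceeds $1/4$ for infinitely many $i$. Finally, $w_i$ is of order $1/\log^2n_i$. □

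### C Proof of Theorem 4 (Necessity)

For each $i\ge1$ there is a corridor $x_{i,0},\dots,x_{i,i}$, and $\rho(x_{i,0})=w_i$. Before the last state, action $1$ advances along the corridor, and every other action exits to an absorbing state with reward $0$. At $x_{i,i}$, every action pays $\mathbf 1\{i\notin S\}$ and exits. Exiting at $x_{i,0}$ pays $\gamma^i-\epsilon_i$, where $\epsilon_i=\kappa^{-ci}/2$. All other rewards are zero. Since $c>\theta$, we have $\epsilon_i\le\gamma^i/2$.

Take $n_i=\kappa^i$ and $F_i=\{\pi:\pi(x_{i,0})=1\}$. A trajectory reaches the end of corridor $j$ with probability $w_j\kappa^{-j}$. So $\mathcal D_{n_i}$ contains the end of some corridor $j\ge i$ with probability at most $\sum_{j\ge i}w_j=1/i$. Nothing else depends on $S$, which gives (i).

If $i\notin S$, exiting at once causes regret at least $\lambda_i=w_i\epsilon_i$. If $i\in S$, entering the corridor causes regret at least $\Lambda_i=w_i\gamma^i/2=w_in_i^{-\theta}/2$. This gives (ii).

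Both algorithms act optimally in every corridor whose end they have seen. In the others, the cautious algorithm exits at once and the bold one goes to the end. The bold algorithm has exponentially small risk when $S$ is finite. The cautious algorithm has risk at most
$$\sum_iw_i\kappa^{-ci}e^{-nw_i\kappa^{-i}}\le n^{-a}\sum_i\kappa^{-(c-a)i}=O(n^{-a}).$$
This gives (iii), and Lemma 3 applies. □

### D Proof of Theorem 5

Call a problem in the class a *step problem* if its mean rewards and transition densities are constant on the cells of some dyadic grid.

On a step problem, $\mathsf A_2$ has negligible risk. Indeed, $Q^*$ takes finitely many values and, for large $n$, is constant on the cells used by $\mathsf A_2$. Each cell-action pair receives at least $\sqrt n/(2\kappa)$ observations, except with negligible probability. Let $\hat T$ be the optimality operator of the fitted model. For any fixed $\varepsilon>0$, Hoeffding's inequality gives $\|\hat TQ^*-Q^*\|_\infty\le\varepsilon$, again except with negligible probability. The fixed point of $\hat T$ is then within $B\varepsilon$ of $Q^*$. If $2B\varepsilon$ is smaller than every positive action gap, the returned policy is optimal.

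*Bonuses and decoys.* Start with uniform transitions and Bernoulli rewards of mean $1/2$. Rewards and next states are conditionally independent throughout. Let
$$E_i=[2^{-i-1},2^{-i}),\qquad E_i'=E_i+\tfrac12,\qquad\omega_i=2^{-i-1},\qquad g_i=\gamma\omega_i/16.$$

A *bonus* at $i$ raises the mean reward of action $1$ on $E_i$ by $g_i$. All actions on $E_i$ have the same transitions, so action $1$ is better there by exactly $g_i$.

A *decoy* at $i$ is a bonus with two further changes. Divide $E_i'$ into $N$ pairs of equal dyadic cells. Let $\xi$ equal $+1$ on one cell of each pair and $-1$ on the other.

- On $E_i'$, set the mean reward of every action to $1/2+\xi/4$.
- For action $1$ on $E_i$, set the transition density to $1-\xi/2$ on $E_i'$ and $1$ elsewhere.

In a problem with only decoys, the baseline has value $r(y,0)+\gamma B/2$ at $y$, where $r$ is the mean reward. The advantage of action $1$ at a decoy is therefore
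$$g_i-\gamma\omega_i/8=-g_i.$$
All other advantages are zero, so the baseline is optimal.

Let $p_i$ be the fraction of $E_i$ on which the returned policy takes action $1$. Counting only the first step, the regret is at least $g_i\omega_i(1-p_i)$ if there is a plain bonus at $i$. In a problem with only decoys, one of them at $i$, it is at least $g_i\omega_ip_i$.

*The stages.* Let $M_0$ be the starting problem, with $i_0=0$ and $n_0=1$. Given a problem $M_{t-1}$ with finitely many decoys, choose $i=i_t>i_{t-1}$ so that
$$2n_{t-1}2^{-i_t}\le0.1.\tag{8}$$
Add a plain bonus at $i$, and call the resulting step problem $M_t'$. If the procedure's risk does not tend to zero on $M_t'$, the theorem is proved. Otherwise choose $n_t>n_{t-1}$ such that $e_{n_t}\le g_i\omega_i/2$ and such that $\mathbb Ep_i\ge0.9$ on $M_t'$ at sample size $n_t$.

Now turn this bonus into a decoy, orienting the $N$ pairs independently and uniformly. Relative to $M_t'$, the likelihood ratio of one observation is

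- $1+\xi(X)(2R-1)/2$, if $X\in E_i'$;
- $1-\xi(Y)/2$, if $X\in E_i$, $A=1$ and $Y\in E_i'$;
- $1$, otherwise.

The product of these ratios averages to one unless two of the $2n_t$ observed states lie in the same pair of cells. Under $M_t'$ that has probability at most $6n_t^2/N$. Take $N$ large enough that this is at most $0.1$. The averaged law of the data is then within $0.1$ of its law under $M_t'$ in total variation. So some orientation gives $\mathbb Ep_i\ge0.8$ at sample size $n_t$. Call that problem $M_t$.

If the construction never stops, let $M_\infty$ contain all the decoys. It belongs to the stated class, and $\mathsf A_1$ has zero regret on it. It differs from $M_t$ only on source states of total mass at most $2\cdot2^{-i_{t+1}}$. By (8), $\mathbb Ep_{i_t}\ge0.7$ on $M_\infty$ at sample size $n_t$. The procedure's risk at $n_t$ is therefore at least $0.7\,g_{i_t}\omega_{i_t}\ge e_{n_t}$ for every $t$. □
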